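# Matched Feedback Alignment Freezes the Interior of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback Alignment (FA) trains a network with fixed matrices in place of the backward weights. Robertson and Koyejo found a conservation law for FA and deduced that a layer started at its feedback matrix keeps a nonnegative inner product with it. We ask how many layers can turn appreciably away from their feedback matrices. In a ReLU network of any depth and width with feedback matrices of equal norm, we show that at most $2\pi\cot\theta+\log_2\log_2 Z+5$ layers have turned by an angle $\theta\le\pi/3$ or more. Here $Z$ measures the squared norm of the output layer and grows at most linearly in time for the usual losses. The bound is optimal up to an additive constant, even for networks trained to zero squared loss. This follows from a characterization of the layer norms and angles that training can produce. We also show that the middle layers of a depth-$L$ network move by $O(1/L)$ in root mean square for a time doubly exponential in $L$. From an arbitrary initialization, their mean squared distance to the feedback matrices is nearly conserved.

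## 1. Introduction

Backpropagation needs a backward pass whose weights track the forward weights throughout training. Feedback Alignment drops this requirement and sends errors through fixed matrices (Lillicrap et al., 2016). It is usually thought to work to the extent that the forward weights $W_i$ align with the feedback matrices $B_i$.

The most favorable start would then seem to be $W_i(0)=B_i$, which we call *matched*. The first update is an exact gradient step, and the conservation law of Robertson & Koyejo (2023) keeps $\langle W_i,B_i\rangle$ positive afterwards.

That guarantee concerns one pair of adjacent layers, and it permits any acute angle. We ask what happens when all the laws hold together. How many layers of a deep network can turn away from their feedback matrices at the same time? In a matched network this also asks how many layers can turn away from their initial values.

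We make three contributions. First, we bound this number independently of depth and width. Second, we determine which profiles of norms and angles training can produce, and deduce that the bound is sharp. Third, we prove a conservation principle for long stretches of layers that holds for every initialization and step size. For matched networks it shows that the interior hardly moves. An example shows that this can make the matched start exponentially slower than a mismatched one.

## 2. Related Work

Lillicrap et al. (2016) introduced FA and used a matrix invariant to analyze linear networks. The emergence of alignment was studied by Refinetti et al. (2021) and Song et al. (2021). Boopathy & Fiete (2022) showed that rules which fix the backward pass at initialization agree with gradient descent at infinite width, for fixed depth and time. Our results concern large depth and long times.

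The closest work is that of Robertson & Koyejo (2023), whose law is our starting point. Its extended version (Robertson & Koyejo, 2024) proves the law neuron by neuron and for vector outputs. For a suitable initialization it also bounds the alignment cosine of an output layer of width $n$ below by $n^{-1/2}$. The corresponding law for gradient flow is the balancedness of Du et al. (2018).

Quadratic relations between consecutive weights appear in the analysis of linear chains by Baldi et al. (2018). For decoupled linear networks with a special initialization, Girotti et al. (2021) show that the $i$-th weight is proportional to the $2^{i-1}$-th power of the first. The same repeated squaring produces our term $\log_2\log_2 Z$. The difficulty of scaling FA is well documented experimentally (Bartunov et al., 2018), and Boeshertz et al. (2026) relate it to low-rank updates. We know of no earlier depth-independent bound on the number of layers that FA can turn.

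We borrow two ideas from outside learning theory. The orbit of $0$ under $z\mapsto z^2+\frac14+b^2$ takes about $\pi/b$ steps to escape, as Boll observed and Klebanoff (2001) proved. We prove the explicit version we need with an approximate Fatou coordinate, a standard device of complex dynamics. Proposition 5.5 uses Caccioppoli's classical cutoff argument and the notion of effective conductance (Doyle & Snell, 1984).

## 3. Basic Notation

For matrices of the same shape, $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. This inner product defines the Frobenius norm $\|A\|$ and the angle $\angle(A,B)$. The operator norm is $\|A\|_{\rm op}$, and $\odot$ is the entrywise product. The symbol $\mathbb E$ is an average over a finite batch of examples, which may change with time.

## 4. Feedback Alignment: The Conservation Law

A network of depth $L\ge2$, with arbitrary widths, computes

$$a_0=x,\qquad h_i=W_ia_{i-1},\qquad a_i=\phi(h_i),\qquad f(x)=h_L .$$

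The activation is $\phi(s)=\max(s,\alpha s)$ with $0\le\alpha\le1$, which covers ReLU, leaky ReLU and linear networks. Each feedback matrix $B_i$ has the shape of $W_i$. For a differentiable loss $\ell$, the error signals are

$$\delta_L=\nabla_f\,\ell(f,y),\qquad \delta_i=\phi'(h_i)\odot B_{i+1}^T\delta_{i+1},$$

where $\phi'(0)$ may take any value in $[\alpha,1]$. The rule never uses $B_1$, which serves only as a reference matrix.

A *flow* is a locally absolutely continuous curve with $\dot W_i=-\mathbb E[\delta_ia_{i-1}^T]$ almost everywhere. It is *matched* if $W_i(0)=B_i$ for all $i$. *Discrete FA* takes steps $\Delta W_i=-\eta\,\mathbb E[\delta_ia_{i-1}^T]$, where $\eta$ is shared by the layers but may vary between steps. Let $q_i$ be the sum of $\|\Delta W_i\|^2$ over the steps taken so far, with $q_i=0$ for a flow.

Since $s\phi'(s)=\phi(s)$, every example satisfies

$$\langle\delta_ia_{i-1}^T,W_i\rangle=\delta_i^Th_i=\delta_{i+1}^TB_{i+1}a_i=\langle\delta_{i+1}a_i^T,B_{i+1}\rangle .$$

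Integrating or summing gives the law of Robertson and Koyejo, with its discrete correction:

$$\langle W_{i+1}-W_{i+1}(0),B_{i+1}\rangle=\tfrac12\left(\|W_i\|^2-\|W_i(0)\|^2-q_i\right),\qquad i<L. \tag{1}$$

## 5. Theoretical Analysis

We fix a training time and read (1) as a dynamical system in the layer index. Let $\beta=\max_i\|B_i\|>0$, and define

$$u_i=\frac{\langle W_i-W_i(0),B_i\rangle}{\beta^2},\qquad d_i=\frac{\|W_i-B_i\|}{\beta},\qquad v_i=\min_{c\in\mathbb R}\frac{\|W_i-cB_i\|}{\beta},$$

$$\sigma_i^2=\frac{\|W_i(0)-B_i\|^2+q_i}{\beta^2},\qquad Z=2+\frac{\|W_L\|^2}{\beta^2}.$$

For a matched flow, $\sigma_i=0$, $d_i$ is the displacement of layer $i$, and $v_i$ is the part of that displacement which is not a rescaling.

Set $u_{L+1}=(\|W_L\|^2-\|W_L(0)\|^2-q_L)/(2\beta^2)$. Expanding the squares in (1) around $B_i$ gives

$$u_{i+1}=u_i+\tfrac12(d_i^2-\sigma_i^2)\quad(1\le i\le L),\qquad 1+u_{L+1}\le Z/2. \tag{2}$$

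The quantity $Z$ grows slowly. Suppose $\ell$ is convex in $f$ and nonnegative, with $\mathbb E\,\ell(0,y)\le\kappa$. Then $\frac{d}{dt}\frac12\|W_L\|^2=-\mathbb E\langle\nabla_f\ell,f\rangle\le\kappa$, so a matched flow has

$$Z\le3+2\kappa t/\beta^2. \tag{3}$$

For cross-entropy, $\kappa$ is the logarithm of the number of classes, whatever the data.

**Theorem 5.1.** *At every time along a matched flow, and for every $\epsilon>0$,*

$$\#\{i:v_i\ge\epsilon\}\le\frac{2\pi}{\epsilon}+\log_2\log_2Z+4 .$$

*If all $\|B_i\|$ are equal and $0<\theta\le\pi/3$, then also*

$$\#\{i:\angle(W_i,B_i)\ge\theta\}\le2\pi\cot\theta+\log_2\log_2Z+5 .$$

*Proof Sketch.* The numbers $z_i=|1+u_i|/2$ satisfy $z_{i+1}\ge z_i^2+(1+v_i^2)/4$. They never decrease, and each layer with $v_i\ge\epsilon$ advances them by at least one step of the map $z\mapsto z^2+(1+\epsilon^2)/4$. This map needs about $2\pi/\epsilon$ steps to pass the bottleneck at $z=1/2$, and then it squares repeatedly. The last value is at most $Z$. All full proofs are in Appendix A. □

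For example, with equal feedback norms and $\|W_L\|\le250\beta$, at most 19 layers have turned by $30^\circ$ or more, however deep the network is.

With equal feedback norms, a matched flow has $d_i^2=u_i^2+v_i^2$. The pair $(u_i,v_i)$ then determines the norm and angle of layer $i$, and (2) becomes

$$u_{i+1}=u_i+\tfrac12(u_i^2+v_i^2),\qquad i<L. \tag{4}$$

Training might conceivably obey further restrictions. The next theorem shows that, up to closure, there are none. Its condition $u_1^*>-1$ says only that the first layer makes an acute angle with its initial value.

**Theorem 5.2.** *Let $u_i^*\in\mathbb R$ and $v_i^*\ge0$, $1\le i\le L$, satisfy (4) with $u_1^*>-1$. For any prescribed accuracy, there are a scalar-output ReLU network, feedback matrices of equal norm and a fixed finite dataset with the following property. The matched flow with squared loss is unique and converges to zero loss, and its limit has $(u_i,v_i)$ within that accuracy of $(u_i^*,v_i^*)$ for every $i$.*

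*In particular, let $0<\epsilon<1$, let $k\ge0$ be an integer, and let $2\le L<2\pi/\epsilon+k-8$. Then some such limit has $\log_2\log_2Z\le k+2$ and $v_i\ge\epsilon$ in every layer. The same holds with $\angle(W_i,B_i)\ge\arctan\epsilon$ in place of $v_i\ge\epsilon$.*

*Proof Sketch.* We use many parallel chains of neurons, each active on its own two examples, and one shared channel that receives no error. On this network FA reduces to a preconditioned gradient flow of a strongly convex function of two variables. The labels place its minimum at the desired profile. □

Both bounds in Theorem 5.1 are therefore optimal up to an absolute additive constant.

We next locate the layers that move, and allow any initialization. Put

$$K=1+\lceil\log_2\log_2Z\rceil,\qquad N=L-K,\qquad \sigma=\max_i\sigma_i .$$

**Theorem 5.3.** *For a flow or for discrete FA, from any initialization and with any step sizes, all $1\le j\le k\le N$ satisfy*

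$$\left|\sum_{i=j}^{k}\Big(\|W_i-B_i\|^2-\|W_i(0)-B_i\|^2-q_i\Big)\right|\le\beta^2\left(8\sigma+\sigma^2+\frac8j+\frac8{N+1-k}\right).$$

*Proof Sketch.* By (2), the sum equals $2\beta^2(u_{k+1}-u_j)$. Outside $[-2\sigma,2\sigma]$, the sequence $u_i$ increases at a quadratic rate. A large positive value would blow up before the output layer, and a large negative value cannot persist away from the input. □

The right side does not grow with the number of terms. Along any flow, the mean of $\|W_i-B_i\|^2$ over a long stretch of layers therefore stays near its initial value. On average, FA does not bring deep layers closer to their feedback matrices. Any gain in alignment there is paid for by growth in norm.

For a matched flow the initial distance is zero. While $K\le L/8$, the middle half of the network has $\sum d_i^2=O(1/L)$, so its layers have moved by $O(1/L)$ in root mean square. By (3), this lasts for a time doubly exponential in $L$. For discrete FA from a matched start, the bound is $O(\sigma+1/L)$.

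**Corollary 5.4.** *Along a matched flow, $\sum_{i\le N}d_i\le6(1+\ln L)$. With $\rho=\max_i\|B_i\|_{\rm op}$ and $\mu=\beta/\rho$,*

$$\mathrm{Lip}(f)\le\rho^L\,(eL)^{6\mu}\,(2\mu)^K Z .$$

Here $\mu^2$ is at most the largest width. Suppose the width is fixed, $\rho=1$ as for orthogonal feedback, and (3) holds. Then the Lipschitz constant is polynomial in depth and nearly linear in time, although the architecture can express exponentially steep functions with bounded weights.

Finally, the mechanism does not require layers. Take any finite acyclic network with linear output units, in which each edge $e$ from $e^-$ to $e^+$ has a trained weight $W_e$ and a feedback weight $B_e$. FA reads $\dot W_e=-\mathbb E[\delta_{e^+}a_{e^-}]$, with $\delta_j=\phi'(h_j)\sum_{e^-=j}B_e\delta_{e^+}$ at hidden units. For a set $S$ of hidden units, define the effective conductance

$$\mathcal C(S)=\min_\chi\sum_e|B_e|\big(|B_e|+|W_e|\big)(\chi_{e^-}-\chi_{e^+})^2 .$$

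The minimum is over functions $\chi$ equal to $1$ on $S$ and to $0$ on the inputs and outputs.

**Proposition 5.5.** *Along a matched flow, $\sum_{e^+\in S}(W_e-B_e)^2\le12\,\mathcal C(S)$.*

So while the weights stay bounded, a region can change only if it is well connected, as an electrical network, to the inputs or outputs. Layers in series add their resistances, which explains the factor $1/L$ above.

## 6. A Worked Example

We examine the cost of freezing in a case that can be solved without simulation. Take a ReLU network of width two with scalar input and output, and

$$B_1=\begin{pmatrix}1\\-1\end{pmatrix},\qquad B_i=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad(1<i<L),\qquad B_L=\begin{pmatrix}1&-1\end{pmatrix}.$$

With $W=B$ it computes $f(x)=x$. We train with the mean logistic loss on the points $\pm(2/3)^k$, $0\le k\le L$, labeled by their signs.

**Proposition 6.1.** *For all sufficiently large $L$:*

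1. *The FA flow from $W(0)=B$ has loss at least $0.15$ for all $t\le(3/2)^{L/3}$.*
2. *The FA flow from $W(0)=B/2$ has loss at most $1/(L+1)$ for all $t\ge24(L+1)$.*
3. *Gradient flow from $W(0)=B$ reaches a point with $Z<4$ and $v_i=1/4$ for all $1<i<L$.*

### 6.1. Discussion of Results

The task calls for a large gain, which is cheap if every layer contributes a constant factor. Matched FA cannot spread the gain in this way. Halving the initial weights changes the conserved quantities and removes the obstacle. Part 3 shows that Theorem 5.1 fails for gradient flow from the same start.

Our bounds use the Frobenius norm, so they leave room for useful low-rank changes in very wide layers. They are informative at large depth, and they do not explain the failures of FA in networks of a few layers. We do not treat biases, normalization, momentum or adaptive steps. The extremal networks in Theorem 5.2 use designed feedback, and random feedback may allow less movement.

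## 7. Conclusion

Imposed on all layers at once, the conservation law of FA allows only about $2\pi/\theta+\log_2\log_2Z$ layers of a matched network to turn by $\theta$, and training can attain this number. The interior stays aligned because it stays near its initial weights. Theorem 5.3 shows that initial mismatch and finite steps are what give it room to move. How much mismatch is best for learning remains open.

## A. Omitted Proofs

### A.1. Proof of Theorem 5.1

Let $P(z)=z^2+(1+\epsilon^2)/4$, and write $P^n$ for its iterates. The map is increasing on $[0,\infty)$ and satisfies $P(z)\ge z+\epsilon^2/4$.

**Lemma A.1.** *(a) If $Z\ge2$ and $P^n(0)\le Z$, then $n\le2\pi/\epsilon+\log_2\log_2Z+4$.*

*(b) If $\epsilon\le1$, $k\ge0$ is an integer and $0\le n\le2\pi/\epsilon+k-7$, then $P^n(0)\le2^{2^k}-\frac12$.*

*Proof.* Put $b=\epsilon/2$ and $s=z-\frac12$. The map becomes $s\mapsto s'=s+s^2+b^2$, and the orbit starts at $-\frac12$. Define

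$$\psi(s)=\frac1b\arctan\frac sb+\frac12\ln(s^2+b^2).$$

Its derivative $(1+s)/(s^2+b^2)$ is positive for $s>-1$, and

$$\frac\pi b-4\le\psi(\tfrac12)-\psi(-\tfrac12)=\frac\pi b-\frac2b\arctan(2b)\le\frac\pi b. \tag{5}$$

Take moduli and arguments in the identity $s'+\mathrm ib=(s+\mathrm ib)(1+s-\mathrm ib)$. For $s>-1$ this gives

$$\psi(s')-\psi(s)=H(s):=\frac1b\arctan\frac b{1+s}+\frac12\ln\big((1+s)^2+b^2\big).$$

Direct calculation gives

$$H'(s)=\frac{s}{(1+s)^2+b^2},\qquad H(0)=\int_0^1\frac{1+b^2\tau}{1+b^2\tau^2}\,d\tau\in\big[1,\,1+\tfrac12b^2\big].$$

Thus $H$ is minimal at $0$, and $|H'(s)|\le4|s|$ for $s\ge-\frac12$. In that range,

$$1\le\psi(s')-\psi(s)\le1+2(s^2+b^2)=1+2(s'-s). \tag{6}$$

Let $n_0$ be the first index with $P^{n_0}(0)>1$.

For (a), (5) and the lower bound in (6) give $n_0-1\le2\pi/\epsilon$. Next, $P^{n_0+1}(0)>5/4$, so $P^{n_0+3}(0)>(5/4)^4>2$. Hence $P^{n_0+3+k}(0)>2^{2^k}$ for all $k\ge0$, and $n\le n_0+3+\log_2\log_2Z$.

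For (b), we have $P^{n_0}(0)\le P(1)\le\frac32$. Summing the upper bound in (6) gives $\psi(\frac12)-\psi(-\frac12)\le n_0+3$, so $n_0\ge2\pi/\epsilon-7$. For $z\ge1$ we have $P(z)+\frac12\le(z+\frac12)^2$. Therefore $P^{n_0+k}(0)+\frac12\le2^{2^k}$. The claim follows because $n\le n_0+k$ and the orbit is increasing. □

Now consider a matched flow. The component of $W_i-B_i$ along $B_i$ has norm at least $\beta|u_i|$, and the orthogonal component has norm $\beta v_i$. Hence $d_i^2\ge u_i^2+v_i^2$, and (2) gives

$$1+u_{i+1}\ge\tfrac12\big((1+u_i)^2+1+v_i^2\big).$$

With $z_i=|1+u_i|/2$, we obtain

$$z_{i+1}\ge z_i^2+\tfrac14(1+v_i^2)\ge z_i,\qquad z_{L+1}\le Z. \tag{7}$$

If $n$ layers have $v_i\ge\epsilon$, monotonicity gives $P^n(0)\le z_{L+1}\le Z$. Lemma A.1(a) proves the first bound.

For the second, put $r_i=\|W_i\|/\beta$ and $\theta_i=\angle(W_i,B_i)$. With equal feedback norms, (1) reads

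$$r_{i+1}\cos\theta_{i+1}=\tfrac12(1+r_i^2).$$

So $\theta_{i+1}$ is acute and $r_{i+1}\ge r_i$. Put $\tilde z_i=r_i/(2\cos\theta)$ and $\epsilon=\tan\theta$. Whenever $\theta_{i+1}\ge\theta$,

$$\tilde z_{i+1}\ge\frac{1+r_i^2}{4\cos^2\theta}=P(\tilde z_i).$$

Since $\theta\le\pi/3$, we have $\tilde z_L\le r_L\le Z$. Lemma A.1(a) bounds the count among layers $2,\dots,L$, and the first layer adds at most one. □

### A.2. Proof of Theorem 5.2

We may assume that every $v_i^*$ is positive, by perturbing the $v_i^*$ and recomputing the $u_i^*$ from (4). Put $\gamma_i=v_i^*/v_1^*$. The construction has two parameters: a large integer $m$, and a small $\lambda>0$ chosen after $m$.

**A planar flow.** For $p=(\omega,\nu)\in\mathbb R^2$, define

$$F_1(p)=\omega,\qquad F_{i+1}(p)=\tfrac12\big(1+F_i(p)^2+\gamma_i^2\nu^2\big),\qquad\Phi=F_{L+1}.$$

Then $F_i(1,0)=1$. At $p^*=(1+u_1^*,v_1^*)$, (4) gives $F_i(p^*)=1+u_i^*$ for $i\le L$.

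We have $\nabla^2F_2=I$. For $i\ge2$ we have $F_i\ge\frac12$ and $\nabla^2F_{i+1}\succeq F_i\nabla^2F_i$. So $V(p)=\Phi(p)-\langle\nabla\Phi(p^*),p\rangle$ is strongly convex, with minimizer $p^*$.

Let $\xi_k=(1,k\lambda)$ for $k=1,2$, and consider

$$\dot p=-\frac1{2m}\sum_{k=1}^2R_k\,\xi_k,\qquad R_k=\langle\nabla V(p),\xi_k\rangle,\qquad p(0)=(1,0). \tag{8}$$

This is the gradient flow of $V$ with a constant positive definite preconditioner. It converges to $p^*$ and stays in the compact set $\Omega=\{V\le V(1,0)\}$, which does not depend on $m$ or $\lambda$.

Note that $\partial_\omega F_{i+1}=F_1\cdots F_i$. Hence $\partial_\omega\Phi(p^*)>0$, while $|\partial_\omega\Phi|=O(|\omega|)$ on $\Omega$. Choose $\tau\in(0,1)$ so that $\partial_\omega V\le-\frac12\partial_\omega\Phi(p^*)$ on $\Omega\cap\{\omega=\tau\}$. For small $\lambda$, on that set,

$$\dot\omega=-\tfrac1m\big(\partial_\omega V+\tfrac32\lambda\,\partial_\nu V\big)>0 .$$

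Thus $\omega(t)\ge\tau$ for all $t$. Shrinking $\lambda$ further, we obtain

$$A_{i,k}:=\langle\nabla F_{i+1}(p(t)),\xi_k\rangle\ge\tau2^{-L}\qquad(0\le i\le L,\ t\ge0). \tag{9}$$

These numbers satisfy $A_{0,k}=1$ and

$$A_{i,k}=F_iA_{i-1,k}+\gamma_i^2\nu k\lambda. \tag{10}$$

**The network.** The input and each hidden layer have $m$ *chain* units and one *carrier* unit. Each hidden layer also has one *silent* unit. Put $g_{i-1}=\gamma_i$ for $1\le i<L$, and $g_{L-1}=\gamma_L/\sqrt m$. For $i<L$, the nonzero entries of $B_i$ are:

- $1$ from each chain unit to the next unit of the same chain;
- $-1/m$ between units of different chains;
- $g_i/g_{i-1}$ from carrier to carrier;
- $-c_i$ from the carrier to the silent unit.

The row $B_L$ has entry $1$ on each chain unit, $0$ on the carrier and $c_L$ on the silent unit. The ratios $g_i/g_{i-1}$ are bounded uniformly in $m$. So there is a constant $C$, independent of $m$, for which we can choose all $c_i>0$ with $\|B_i\|^2=m+C$.

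There are $2m$ examples $(j,k)$, with $1\le j\le m$ and $k\in\{1,2\}$. The input is $1$ on chain $j$, $k\lambda$ on the carrier and $0$ elsewhere. The label is $\langle\nabla\Phi(p^*),\xi_k\rangle$, and the loss is $\frac12(f-y)^2$.

**The trajectory.** We claim that the matched flow is the following curve, with $p(t)$ given by (8).

- Each weight along a chain in layer $i\le L$ equals $F_i(p)$.
- Each carrier-to-chain weight in layer $i<L$ equals $\gamma_i\nu$.
- The carrier-to-output weight equals $\sqrt m\,\gamma_L\nu$.
- All other weights keep their initial values.

This curve starts at $B$. We compute the forward pass on example $(j,k)$ by induction on the layer. In hidden layer $i$, the carrier has pre-activation $g_ik\lambda>0$, and the silent unit has pre-activation $-c_ig_{i-1}k\lambda<0$. By (10) and (9), chain $j$ has pre-activation $A_{i,k}>0$. Every other chain has pre-activation

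$$-A_{i-1,k}/m+\gamma_i^2\nu k\lambda .$$

By (9) and the compactness of $\Omega$, this is negative for all $t$ once $\lambda$ is small. The output is $A_{L,k}$, so the residual is $R_k$.

In the backward pass, every unit of chain $j$ receives the error $R_k$. The other chains and the silent units are inactive and receive zero. The carriers also receive zero, because $B$ has no entry from a carrier to a chain or to the output.

Consequently only three kinds of weight move. A chain weight in layer $i$ has FA velocity

$$-\frac1{2m}\sum_kR_kA_{i-1,k}=\langle\nabla F_i,\dot p\rangle=\frac d{dt}F_i(p).$$

A carrier-to-chain weight has velocity $-\frac1{2m}\sum_kR_kg_{i-1}k\lambda=\gamma_i\dot\nu$. The carrier-to-output weight collects updates from all $m$ pairs of examples, so its velocity is $mg_{L-1}\dot\nu=\sqrt m\,\gamma_L\dot\nu$. This proves the claim.

No hidden pre-activation vanishes along the curve. The vector field is therefore smooth near it, and the flow is unique.

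As $t\to\infty$, the residuals vanish and, for every $i\le L$,

$$u_i\to\frac{m}{m+C}\,u_i^*,\qquad d_i^2\to\frac m{m+C}\big((u_i^*)^2+(v_i^*)^2\big).$$

Since $v_i^2=d_i^2-u_i^2$, taking $m$ large proves the first assertion.

**Sharpness.** Now let $\epsilon$, $k$ and $L$ be as in the second assertion. Choose $\epsilon'\in(\epsilon,1)$ with $L+1\le2\pi/\epsilon'+k-7$. Let $z_i=P^i(0)$, where $P$ has parameter $\epsilon'$. Lemma A.1(b) gives

$$4z_{L+1}+1\le4\cdot2^{2^k}-1<2^{2^{k+2}}.$$

The profile $u_i^*=2z_i-1$, $v_i^*=\epsilon'$ satisfies (4) and $u_1^*>-1$. Its value of $Z$ is $2+(1+u_L^*)^2+(v_L^*)^2=4z_{L+1}+1$.

For angles, put $\theta'=\arctan\epsilon'$ and $r_i=2z_i\cos\theta'$. The profile $1+u_i^*=r_i\cos\theta'$, $v_i^*=r_i\sin\theta'$ also satisfies (4) and $u_1^*>-1$. All its angles equal $\theta'$, and its value of $Z$ is at most $2+4z_L^2\le4z_{L+1}+1$.

In both cases the required inequalities hold strictly, so they survive a sufficiently accurate approximation. □

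### A.3. Proof of Theorem 5.3

We have $|u_i|\le\|W_i-W_i(0)\|/\beta\le d_i+\sigma$. If $|u_i|=2\sigma+s$ with $s\ge0$, then $d_i\ge\sigma+s$, and (2) gives

$$u_{i+1}-u_i\ge\tfrac12s(2\sigma+s)\ge\tfrac12s^2. \tag{11}$$

In all cases $u_{i+1}-u_i\ge-\sigma^2/2$. We may assume $N\ge1$. We prove that, for $1\le j\le N+1$,

$$-2\sigma-\frac{\sigma^2}2-\frac4j\le u_j\le2\sigma+\frac4{N+2-j}. \tag{12}$$

*Upper bound.* Put $s_i=(u_i-2\sigma)/2$ and suppose $s_j>0$. By (11), $s_{i+1}\ge s_i+s_i^2$ for $j\le i\le L$. In particular $s_{i+1}+\frac12\ge(s_i+\frac12)^2$. Since $s_{L+1}+\frac12\le Z$ and $2^K\ge2\log_2Z$,

$$s_{N+1}+\tfrac12\le Z^{2^{-K}}\le\sqrt2 .$$

Hence $0<s_i\le1$ for $j\le i\le N+1$. For $j\le i\le N$,

$$\frac1{s_i}-\frac1{s_{i+1}}\ge\frac1{1+s_i}\ge\frac12 .$$

Summing gives $1/s_j\ge(N+2-j)/2$, as required.

*Lower bound.* Put $n_i=-u_i-2\sigma-\sigma^2/2$. If $u_1=-2\sigma-s$ with $s>4$, then (11) gives $u_2\ge(2\sigma+s)(s/2-1)>2\sigma+4$. This contradicts the upper bound, so $n_1\le4$.

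If $u_i\ge-2\sigma$, then $n_{i+1}\le0$. If $u_i<-2\sigma$, then $n_{i+1}\le n_i$ by (11). Hence $n_{i+1}>0$ forces $n_i>0$. In that case (11) gives $n_{i+1}\le n_i-n_i^2/2$, so $1/n_{i+1}\ge1/n_i+\frac12$. Thus $n_j>0$ implies $1/n_j\ge\frac14+\frac{j-1}2\ge\frac j4$. This proves (12).

By (2), the sum in the theorem equals $2\beta^2(u_{k+1}-u_j)$. By (12), both $u_j$ and $u_{k+1}$ lie in the interval

$$\Big[-2\sigma-\frac{\sigma^2}2-\frac4j,\ \ 2\sigma+\frac4{N+1-k}\Big].$$

Its length times $2\beta^2$ is the stated bound. □

### A.4. Proof of Corollary 5.4

For $1\le j\le(N+1)/2$, Theorem 5.3 with $\sigma=0$ gives $\sum_{i=j}^{N+1-j}d_i^2\le16/j$. Layer $i$ belongs to $m_i=\min(i,N+1-i)$ of these windows. Therefore

$$\sum_{i\le N}m_id_i^2\le16(1+\ln L),\qquad\sum_{i\le N}\frac1{m_i}\le2(1+\ln L).$$

Cauchy–Schwarz gives the first claim.

For $i\le N$ we have $\|W_i\|_{\rm op}\le\rho(1+\mu d_i)$, and the factors $1+\mu d_i$ multiply to at most $(eL)^{6\mu}$.

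At most $K$ layers remain. For these, (1), the definition of $u_{L+1}$ and (7) give

$$\|W_i\|^2=\|B_i\|^2+2\beta^2u_{i+1}\le4\beta^2z_{i+1}\le4\beta^2Z^{2^{-(L-i)}} .$$

So $\|W_i\|_{\rm op}\le2\mu\rho\,Z^{2^{-(L-i+1)}}$. The exponents of $Z$ sum to less than one, and $\mu\ge1$. The claim follows from $\mathrm{Lip}(f)\le\prod_i\|W_i\|_{\rm op}$. □

### A.5. Proof of Proposition 5.5

At a hidden unit $j$,

$$\sum_{e^+=j}W_e\dot W_e=-\mathbb E[\delta_jh_j]=\sum_{e^-=j}B_e\dot W_e .$$

This is the neuron-wise law of Robertson & Koyejo (2024). With $D=W-B$, integrating from the matched start gives

$$\sum_{e^-=j}B_eD_e-\sum_{e^+=j}B_eD_e=\tfrac12\sum_{e^+=j}D_e^2 .$$

Let $\chi$ attain $\mathcal C(S)$, and put $g_e=\chi_{e^-}-\chi_{e^+}$. Multiply by $\chi_j^2$ and sum over hidden units. Since $\chi$ vanishes on all other units,

$$\sum_eB_eD_e\big(2\chi_{e^+}g_e+g_e^2\big)=\tfrac12\sum_e\chi_{e^+}^2D_e^2 .$$

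Completing the square gives

$$\sum_e(\chi_{e^+}D_e-2B_eg_e)^2=2\sum_eB_e(B_e+W_e)g_e^2\le2\,\mathcal C(S).$$

Also $\sum_eB_e^2g_e^2\le\mathcal C(S)$. By the triangle inequality, $\sum_e\chi_{e^+}^2D_e^2\le(2+\sqrt2)^2\,\mathcal C(S)\le12\,\mathcal C(S)$. The claim follows since $\chi=1$ on $S$. □

### A.6. Proof of Proposition 6.1

For positive numbers $w_1,\dots,w_L$, let $W_1=w_1B_1$ and $W_L=w_LB_L$. Let each interior $W_i$ have diagonal entries $w_i$, with its off-diagonal entries at their initial negative value.

A positive input activates only the first unit of each hidden layer, and a negative input only the second. No pre-activation vanishes. So $f(x)=gx$ with $g=\prod_iw_i$, and the off-diagonal entries receive no update. By the symmetry of the data, this family is invariant under both learning rules.

Put $n=2(L+1)$ and $x_k=(2/3)^k$. The loss is $\frac1{L+1}\sum_k\ln(1+e^{-gx_k})$. With $G=\frac1n\sum_kx_k/(1+e^{gx_k})>0$, the dynamics are

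$$\text{FA:}\quad\dot w_i=G\prod_{j<i}w_j,\qquad\qquad\text{gradient flow:}\quad\dot w_i=G\prod_{j\ne i}w_j .$$

In particular, $g$ increases.

*Part 1.* The $w_i$ follow the matched flow of a width-one linear network with all $B_i=1$, trained on the positive examples with half the logistic loss. For that network $\beta=\rho=\mu=1$, and $Z\le3+t$ by (3). Since $2^K\le4\log_2Z$, Corollary 5.4 gives

$$g\le4(eL)^6(3+t)\log_2(3+t).$$

For large $L$ and $t\le(3/2)^{L/3}$, this is at most $(3/2)^{L/2}$. Then at least half of the examples have $gx_k\le1$, so the loss is at least $\frac12\ln(1+e^{-1})>0.15$.

*Part 2.* Since $\dot w_{i+1}=w_i\dot w_i$ and $w_i(0)=\frac12$, we have $w_{i+1}=w_i^2/2+3/8$. This map is increasing and fixes $3/2$. So all $w_i<3/2$ as long as $g<(3/2)^L$.

If $g\le1$, the term $k=0$ gives $G\ge1/(6n)$. If $1\le g\le(3/2)^L$, some $gx_k$ lies in $[2/3,1]$, which gives $gG\ge1/(6n)$. Hence, until $g$ reaches $(3/2)^L$,

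$$\frac d{dt}\Big(w_1+\tfrac12w_L^2\Big)=(1+g)G\ge\frac1{6n}.$$

The quantity in parentheses starts at $5/8$ and stays below $21/8$ during this phase. The phase therefore ends by time $12n=24(L+1)$. Afterwards the loss is at most

$$\frac1{L+1}\sum_{j\ge0}e^{-(3/2)^j}\le\frac1{L+1}\sum_{j\ge0}e^{-1-j/2}<\frac1{L+1}.$$

*Part 3.* Under gradient flow, all $w_i$ equal a common value $w$ with $\dot w=Gw^{L-1}$. This rate is positive on $[1,3/2]$, so $w$ reaches $3/2$. For the interior layers, $W_i-\frac54B_i$ is then orthogonal to $B_i$ and has all entries equal to $\frac14$. Since $\beta=2$, we get $v_i=\frac14$ and $Z=2+\frac98<4$. □
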